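# Diffusion Abduction Recovers High-Dimensional Counterfactuals at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when diffusion models give correct unit-level counterfactuals for a vector-valued node of a structural causal model. The diffusion-based causal model (DCM) of Chao et al. (2023) runs DDIM forward under the factual parents and backward under the intervened ones. We analyze this algorithm when $k$-dimensional noise generates an $m$-dimensional outcome. We first bound its error for any Lipschitz mechanism under which a unit resembles its own counterfactual more than those of other units. The bound needs no monotonicity, invertibility or causal sufficiency. For wide random networks with spherical noise, we then show that the squared error per coordinate is $O(k/m)$, however far the encoder is run. No method that sees only the observational law has a better rate on this class. Finally, every scheme that decodes each conditional law separately from a fixed, parent-independent latent can have error of constant order on these mechanisms. This includes triangular flows and optimal transport from a reference law.

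## 1 Introduction

A counterfactual query asks what would have happened to one particular unit under a different action. Deep causal models answer it by encoding the observed outcome, changing the parents, and decoding. Chao et al. (2023) implemented these steps with denoising diffusion implicit models (DDIM; Song et al., 2021).

Their theory requires an encoding that is independent of the parents. For a scalar monotone mechanism, such an encoding recovers the exogenous noise. For vectors they add a condition on the Jacobian of the encoding, which they acknowledge to be very restrictive and which DDIM is not shown to satisfy. This leaves open whether the algorithm is correct for high-dimensional outcomes with nonadditive mechanisms, the setting in which diffusion models are most attractive.

**Our Contributions.** We show that DCM is correct for a large family of such mechanisms. The reason is redundancy in the outcome, and a fixed independent latent would lose that advantage.

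1. [Section 3] We prove an inequality, valid for every compactly supported distribution, that limits how far one DDIM step can move the denoised estimate.
2. [Section 4] We bound the counterfactual error of the discrete algorithm. Theorem 1 is deterministic and allows hidden confounding and an inexact network. Theorem 2 gives the rate $k/m$ for isotropic Gaussian mechanisms, with no logarithms and no dependence on the number of steps or the terminal noise.
3. [Section 5] We prove that this rate is optimal (Theorem 3). We also prove that fixed-prior encoder-decoder schemes are inconsistent (Theorem 4). For product kernels, they asymptotically do no better than adding the average treatment effect to every unit.

**Related Work.** Nasr-Esfahany and Kiciman (2023) showed that bijectivity does not identify multivariate counterfactuals. Later positive results assume triangular mechanisms (Javaloy et al., 2023; Chen and Du, 2025), optimal transport mechanisms (De Sousa Ribeiro et al., 2025), or informative covariates (Nasr-Esfahany et al., 2023; Braun et al., 2026). De Lara and Ganassali (2025) compare the transport constructions. None of these results concerns the output of DDIM. Stability results for the continuous-time DDIM map (Chewi et al., 2026) compare it with the same map for a nearby law, rather than with a true mechanism.

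Permenter and Yuan (2024) interpret denoising as approximate projection, which is the intuition behind Theorem 1. Staniszewski et al. (2024) observe empirically that DDIM encodings differ from Gaussian noise. Recovery through redundant random coordinates is familiar from database alignment (Dai et al., 2019) and from compressed sensing with generative priors (Bora et al., 2017). The proof of Theorem 2 borrows the moving-center idea of modulation theory (Weinstein, 1985). Theorem 3 is a Bayesian Cramér–Rao argument, and Theorem 4 is a maximal correlation argument in the manner of Witsenhausen (1975).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, and $x_-=\max(-x,0)$. The unit sphere of $\mathbb R^k$ is $\mathbb S$. Constants $C$ may change between lines.

**Structural Causal Models.** Consider one node $X=f(X_{\rm pa},U)\in\mathbb R^m$, a factual parent value $x_{\rm pa}$, and an intervention $\mathrm{do}(X_{\rm pa}:=\gamma)$. Put $f_0=f(x_{\rm pa},\cdot)$ and $f_1=f(\gamma,\cdot)$. A unit $u$ has factual outcome $x^{\rm F}=f_0(u)$ and counterfactual outcome $x^{\rm CF}=f_1(u)$. Let $\mu_0,\mu_1$ be the observational laws of $X$ given the two parent values.

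**Diffusion Models.** Given a schedule $\alpha_t$, let $\sigma_t^2=(1-\alpha_t)/\alpha_t$, so that $0=\sigma_0<\dots<\sigma_T$. We divide the state at step $t$ by $\sqrt{\alpha_t}$. For $a\in\{0,1\}$, the posterior of the clean outcome at state $x$ is
$$\pi(dy)\propto e^{-\|x-y\|^2/2\sigma^2}\mu_a(dy).$$
Denote its mean by $D_a(x,\sigma)$. For $t\ge1$, the population training loss is minimized by $\varepsilon^*(x,a,t)=(x-D_a(x,\sigma_t))/\sigma_t$. The loss does not involve $t=0$. There the input is independent of the diffusion noise, so we set $\varepsilon^*=0$.

## 3 DCM Counterfactuals and a One-Step Inequality

**Encoding and Decoding.** In these coordinates, a DDIM step in either direction is
$$x\leftarrow x+(\sigma_{t\pm1}-\sigma_t)\,\varepsilon_\theta(x,a,t).\tag{1}$$
DCM starts from $x^{\rm F}$, goes from $t=0$ to $T$ with $a=0$, and returns to $t=0$ with $a=1$. Its output is $\hat x^{\rm CF}$. Let $\eta$ be the largest value of $\|\varepsilon_\theta-\varepsilon^*\|$ over these $2T$ queries. The predictor is *exact* if $\eta=0$.

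**Movement of the Denoised Estimate.** During decoding, movement of the posterior mean must be paid for by a loss of variance or a gain of information.

**Lemma 1.** *Let $\mu_1$ have compact support, and consider a decoding step from $\sigma$ to $\sigma'\in(0,\sigma)$. Let $D,V,H$ be the mean, total variance and divergence $\mathrm{KL}(\pi\|\mu_1)$ of the posterior before the step. Let $D',V',H'$ be their values after it. Then*
$$\tfrac12\|D'-D\|^2\le V-V'+2\sigma\sigma'(H'-H)+2\sigma^2\eta^2.$$

All proofs are in the appendices.

## 4 Bounding Counterfactual Error

Our first result holds for a fixed mechanism and a fixed unit.

**Theorem 1.** *Let $U\in[0,1]^k$, and fix a unit $u$. Let $M\ge2$, $c\in(0,1]$ and $\Delta\ge0$, with $\sigma_1^{-1},\sigma_T,\eta\le M$. Suppose that:*

1. *Given either parent value, $U$ has a density that is at least $M^{-k}$.*
2. *For $a=0,1$, $\|f_a(v)\|\le M$ and $\|f_a(v)-f_a(v')\|\le M\|v-v'\|_\infty$.*
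3. *For every $v$,*
$$\|f_0(u)-f_1(v)\|^2\ge\|f_0(u)-f_1(u)\|^2+c\|f_1(u)-f_1(v)\|^2-\Delta.$$

*Then, for an absolute constant $C$,*
$$\|\hat x^{\rm CF}-x^{\rm CF}\|^2\le\frac{CT}{c^2}\Big(\Delta+\sigma_T^2k\log^3M+\sigma_T^2\eta^2(T+\log^2M)\Big).$$

**Discussion of the Assumptions.**

**(1)** Assumption 1 is an overlap condition. The law of $U$ may otherwise depend arbitrarily on the parents.

**(2)** Assumption 2 enters only through logarithms, so $M$ can be polynomial in $m$.

**(3)** Assumption 3 replaces monotonicity. It holds, for example, if the unit's treatment effect is nearly orthogonal to the differences between treated units. The effect itself may have squared norm of order $m$. When $\Delta=0$, the counterfactual is the point of $\operatorname{supp}\mu_1$ nearest to $x^{\rm F}$, so identification is immediate. The content of the theorem is that DCM finds this point.

For mechanisms with independent coordinates, Assumption 3 need only hold in expectation.

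**Corollary 1.** *Let the coordinate pairs $(f_0^{(j)},f_1^{(j)})$, $j\le m$, be independent random functions. Put $d(u,v)^2=m^{-1}\mathbb E\|f_1(u)-f_1(v)\|^2$. Suppose that for all $j,u,v$,*
$$\|f_0^{(j)}(u)-f_1^{(j)}(u)\|_{\psi_2}\le L,\qquad\|f_1^{(j)}(u)-f_1^{(j)}(v)\|_{\psi_2}\le L\min\{1,d(u,v)\},$$
*and that the inequality in Assumption 3 holds in expectation with $(c,\Delta)$ replaced by $(2c,0)$. Then, outside an event of probability $M^{-k}$, Assumption 2 implies Assumption 3 for every unit, with $\Delta=C(L,c)\,k\log M$.*

As an example, take $f^{(j)}(x_{\rm pa},u)=\cos(w_j\cdot u+w_j'\cdot x_{\rm pa}+\theta_j)$, with $w_j\sim\mathcal N(0,I/k)$, $w'_j\sim\mathcal N(0,I)$ and uniform phases. The corollary applies with $2c=e^{-\|x_{\rm pa}-\gamma\|^2/2}$. For $k\le m$, Assumption 2 holds with high probability with $M=2m$. With an exact predictor and any fixed schedule, the squared error per coordinate is therefore $O(k\log^3m/m)$.

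### 4.1 Extension to Arbitrarily Large Terminal Noise

The factor $\sigma_T$ in Theorem 1 cannot simply be deleted. Take uniform noise, $f_0(u)=(u,u)$ and $f_1(u)=(u,0)$, at any common scale. Assumption 3 holds with $c=1$ and $\Delta=0$. In continuous time with $\sigma_T\to\infty$, DCM acts through scalar quantile maps. It returns $\Phi(\Phi^{-1}(u_i)/\sqrt2)$ in place of $u_i$, where $\Phi$ is the normal distribution function.

Large terminal noise is nevertheless needed if the same model is to generate samples from Gaussian seeds. We now show that for isotropic mechanisms it costs nothing.

Let $U\in\mathbb S$ with $3\le k\le m$, and let $P_l$ be the Gegenbauer polynomials of $\mathbb S$, normalized by $P_l(1)=1$. For $L\ge2$, call $(f_0,f_1)$ an **$L$-regular Gaussian mechanism** if its $m$ coordinate pairs are i.i.d. centered Gaussian processes with
$$\mathbb E f_a^{(j)}(u)f_{a'}^{(j)}(v)=\sum_{l\ge0}\lambda_{aa',l}P_l(u\cdot v),\qquad0\le\lambda_{aa',l}\le\frac{L}{(1+l)^{10}},\qquad\lambda_{aa',1}\ge\frac1L.$$

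**Theorem 2.** *Let $\sqrt{k/m}\le\delta\le1$. Suppose that:*

1. *$(f_0,f_1)$ is an $L$-regular Gaussian mechanism.*
2. *Given parent value $a$, $U$ has a positive $C^1$ density $p_a$ on $\mathbb S$ with $\|\nabla\log p_a\|\le k\delta$.*
3. *The predictor is exact, $\sigma_1\le1$, $\sigma_T^2\ge m/k$, and $\sigma_{t+1}\le L\sigma_t$ for $1\le t<T$.*

*Then, with probability at least $1-e^{-m\delta^2}$ over the mechanism,*
$$\sup_{u\in\mathbb S}\frac1m\|\hat x^{\rm CF}-x^{\rm CF}\|^2\le C\delta^2,$$
*where $C$ depends only on $L$. For uniform noise, the left side has expectation at most $Ck/m$.*

**Random Networks.** Chao et al. (2023) test DCM on random networks with one SiLU hidden layer. Take such a network with standard Gaussian weights and a one-hot parent, in the infinite-width limit (Neal, 1996).

Expanding the activation $\phi$ in Hermite polynomials gives the covariance $\sum_nc_{aa',n}(u\cdot v)^n$. Each $c_{aa',n}$ is a mean square or a squared mean, and so is nonnegative. Also $c_{aa',1}\ge(\mathbb E\phi')^2=1/4$. Since $\phi^{(10)}$ is bounded, $\sum_nn^{10}c_{aa',n}<\infty$. Finally, $q^n$ is a convex combination of $P_0(q),\dots,P_n(q)$. The mechanism is therefore $L$-regular, with $L$ independent of $k$ and $m$.

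**On the Negative Result of Nasr-Esfahany and Kiciman (2023).** Rotating the argument of $f_1$ still preserves the observational law under uniform noise. However, it destroys the alignment between $f_0(u)$ and $f_1(u)$ that both theorems assume. This alignment is our cross-world assumption, and like monotonicity it cannot be verified from observational data alone.

## 5 Comparison with Other Estimators

In this section $U$ is uniform on $\mathbb S$ and independent of the parents. Expectations are over the mechanism, the unit and any randomness in the estimator.

**Theorem 3.** *Let $\lambda_{00,1}=\lambda_{11,1}=1$ and $\lambda_{01,1}=\rho\in(0,1)$, with all other coefficients zero. There are an absolute constant $C$ and a constant $c_\rho>0$ such that, for $m\ge Ck$, every estimator $\hat x(\mu_0,\mu_1,x^{\rm F})$ satisfies*
$$\frac1m\mathbb E\|\hat x-x^{\rm CF}\|^2\ge c_\rho\frac km.$$

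Thus the rate in Theorem 2 is optimal over the class of $L$-regular mechanisms.

**Compared Approaches.** A *fixed-prior scheme* consists of a latent law $\zeta$, chosen in advance, a measurable decoder $h(z,\mu)$, and an arbitrary, possibly randomized, encoder. For each mechanism and each parent value $a$, the encoding $Z$ of $X\sim\mu_a$ must have law $\zeta$ and satisfy $h(Z,\mu_a)=X$. The counterfactual estimate is $h(Z,\mu_1)$, where $Z$ encodes $x^{\rm F}$.

These are the independence and reconstruction conditions of Chao et al., for a fixed prior and a decoder determined by the conditional law. Examples are Knothe–Rosenblatt maps, optimal transport from a reference law, and exact diffusion samplers with a shared Gaussian seed.

**Theorem 4.** *For an $L$-regular Gaussian mechanism, put*
$$\Lambda=\sum_{l\ge1}\lambda_{11,l},\qquad\rho_*=\sup_{l\ge1}\frac{\lambda_{01,l}}{\sqrt{\lambda_{00,l}\lambda_{11,l}}},$$
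*with $0/0=0$. Every fixed-prior scheme satisfies*
$$\frac1m\mathbb E\|h(Z,\mu_1)-x^{\rm CF}\|^2\ge2(1-\rho_*)\Lambda-C(L)(k/m)^{1/4}.$$

Suppose that $\lambda_{00,l}=\lambda_{11,l}$ and $\lambda_{01,l}=\rho\lambda_{11,l}$ with $0<\rho<1$, as for the Gaussian radial kernel in $(x_{\rm pa},u)$. Then $2(1-\rho)\Lambda$ is exactly the error of the additive noise baseline, which shifts $x^{\rm F}$ by the difference of the conditional means. As $m/k\to\infty$, no fixed-prior scheme improves on this baseline, while the error of DCM tends to zero.

DCM escapes the bound because its encoding does not have a prescribed law. The proof of Theorem 2 shows that the encoding is close to a positive combination of the harmonic components of $f_0$ at $u$. Methods that compare $\mu_0$ and $\mu_1$ directly, such as nearest-neighbor matching, are also outside the scope of Theorem 4.

## 6 Concluding Remarks

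Deterministic diffusion abduction recovers counterfactuals of nonlinear, nonmonotone, vector-valued mechanisms, and its rate is optimal for regular Gaussian mechanisms. Forcing the latent to have a fixed independent law can destroy this property.

The results have limits. They are informative when $k\ll m$, and Theorem 2 uses isotropy. They also require an accurate predictor at the points that the algorithm queries, which a small training loss alone does not guarantee. Whether trained networks have this accuracy is left open.

## A Missing Details from Sections 3 and 4

### A.1 Proofs of Lemma 1, Theorem 1 and Corollary 1

By the Gibbs variational principle, the posterior minimizes
$$J_{x,\sigma}(\nu)=\mathbb E_\nu\|x-Y\|^2+2\sigma^2\mathrm{KL}(\nu\|\mu_a).$$
The minimum is $-2\sigma^2\log\int e^{-\|x-y\|^2/2\sigma^2}\mu_a(dy)$.

**Proof of Lemma 1.** Write $x=D+\sigma n$. By (1), the next state is $x'=D+\sigma'n+(1-\sigma'/\sigma)\xi$, where $\|\xi\|\le\sigma\eta$. Put $w=D'-D$ and $A=\|w\|^2+V'-V$. Comparing the two posteriors first in $J_{x,\sigma}$ and then in $J_{x',\sigma'}$ gives
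$$A-2\sigma\langle n,w\rangle+2\sigma^2(H'-H)\ge0,$$
$$A-2\sigma'\langle n,w\rangle-2(1-\sigma'/\sigma)\langle\xi,w\rangle+2\sigma'^2(H'-H)\le0.$$
Divide these by $\sigma$ and $\sigma'$ respectively, and subtract. The terms in $n$ cancel, leaving
$$A\le2\sigma\sigma'(H'-H)+2\langle\xi,w\rangle.$$
Now use $2\langle\xi,w\rangle\le\frac12\|w\|^2+2\|\xi\|^2$. ∎

**Proof of Theorem 1.**

*Entropy.* A step between positive noise levels changes $x/\sigma$ by $(1/\sigma'-1/\sigma)(x-\sigma\varepsilon_\theta)$, and $\|x-\sigma\varepsilon_\theta\|\le2M^2$. The total variation of $1/\sigma$ over both passes is at most $2M$. At the first positive level, $\|x\|/\sigma_1\le2M^2$. Hence every state has norm at most $5M^4$.

For such a state, let $f_a(v)$ be a nearest point of $\operatorname{supp}\mu_a$, at distance $d_x$. Take a subcube containing $v$ with side $s=\sigma^2/(M(\|x\|+M))\le1$. It has probability at least $(s/M)^k$, and on its image $\|x-y\|^2\le d_x^2+2\sigma^2$. So the posterior's normalizing constant is at least $e^{-K-d_x^2/2\sigma^2}$, where $K=1+k\log(6M^8)$. Therefore
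$$\mathrm{KL}(\pi\|\mu_a)\le K,\qquad\mathbb E_\pi\|x-Y\|^2\le d_x^2+2\sigma^2K.\tag{2}$$

*Encoding.* Let $e_t$ be the distance from the encoder's state $x^t$ to $x^{\rm F}\in\operatorname{supp}\mu_0$. By (2), $\|\varepsilon_\theta\|\le e_t/\sigma_t+\sqrt{2K}+\eta$ for $t\ge1$. Thus
$$\frac{e_{t+1}}{\sigma_{t+1}}\le\frac{e_t}{\sigma_t}+\Big(1-\frac{\sigma_t}{\sigma_{t+1}}\Big)(\sqrt{2K}+\eta),\qquad\frac{e_1}{\sigma_1}\le\eta.$$
Since $1-s\le\log(1/s)$, we get $e_T\le C\sigma_T(\sqrt K+\eta)\log M$.

*Changing the parents.* For $y\in\operatorname{supp}\mu_1$, Assumption 3 gives
$$\begin{aligned}\|x^T-y\|^2-\|x^T-x^{\rm CF}\|^2&\ge c\|y-x^{\rm CF}\|^2-\Delta-2e_T\|y-x^{\rm CF}\|\\&\ge\tfrac c2\|y-x^{\rm CF}\|^2-\Delta-2e_T^2/c.\end{aligned}$$
Let $D_t,V_t,H_t$ describe the decoder's posterior at step $t$. Averaging over the posterior at step $T$ and using (2),
$$W:=\|D_T-x^{\rm CF}\|^2+V_T\le\frac2c(\Delta+2\sigma_T^2K)+\frac{4e_T^2}{c^2}.$$

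*Decoding.* The weights $\sigma_t\sigma_{t-1}$ increase with $t$, and $0\le H_t\le K$. Summation by parts gives $\sum_{t=2}^T\sigma_t\sigma_{t-1}(H_{t-1}-H_t)\le\sigma_T^2K$. By Lemma 1,
$$\sum_{t=2}^T\|D_{t-1}-D_t\|^2\le2V_T+4\sigma_T^2K+4T\sigma_T^2\eta^2.$$
The output is within $\sigma_1\eta$ of $D_1$. By Cauchy–Schwarz,
$$\|\hat x^{\rm CF}-x^{\rm CF}\|^2\le(T+1)(2W+4\sigma_T^2K+5T\sigma_T^2\eta^2).$$
Substituting the bounds on $W$, $e_T$ and $K$ completes the proof. ∎

**Proof of Corollary 1.** Put $e=f_0(u)-f_1(u)$ and $w=f_1(v)-f_1(u)$. Assumption 3 states that
$$S(u,v):=(1-c)\|w\|^2-2\langle e,w\rangle\ge-\Delta.$$
This is a sum of $m$ independent terms with sub-exponential norms at most $3L^2\min(1,d)$, and $\mathbb ES\ge cmd^2$. By Bernstein's concentration inequality, with probability at least $1-e^{-t}$,
$$S\ge cmd^2-CL^2(d\sqrt{mt}+t)\ge-C(L,c)\,t.$$
Take $t=Ck\log M$ and a union bound over pairs from a grid of mesh $M^{-2}$. Under Assumption 2, $S$ is $CM^2$-Lipschitz for the supremum norm, so the bound extends to all pairs. ∎

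### A.2 Proof of Theorem 2

We show that the state remains nearly symmetric about a center in $\mathbb S$, and that this center moves by only $O(\delta)$. Unless stated otherwise, constants depend only on $L$.

**Notation.** Let $y_a=f_a/\sqrt m=\sum_ly_{a,l}$, where $y_{a,l}$ is the spherical harmonic component of degree $l$. Components of different degrees are independent. For an array $b=(b_{a,l})$, define
$$Y_b=\sum_{a,l}b_{a,l}\,y_{a,l},\qquad|b|=\sup_{a,l}\frac{|b_{a,l}|}{(1+l)^2}.$$
We use four standard facts (see Atkinson and Han, 2012, and Schoenberg, 1942).

- **(P1)** $|P_l|\le1$ and $|P_l'|\le l^2$ on $[-1,1]$. Hence $0\le1-P_l(q)\le l^2(1-q)$.
- **(P2)** The mean of a harmonic of degree $l$ over $\{v:u\cdot v=q\}$ is $P_l(q)$ times its value at $u$.
- **(P3)** A product of Gegenbauer polynomials is a nonnegative combination of them.
- **(P4)** $P_l(q)=\mathbb E(q+i\sqrt{1-q^2}\,\Theta_1)^l$ for $\Theta$ uniform on $S^{k-2}$. Hence $|P_l(q)-q^l|\le2l/\sqrt k$.

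**Lemma 2.** *With probability at least $1-e^{-m\delta^2}$, the following hold for all $|b|,|b'|\le1$.*

1. *We have*
$$\langle Y_b(u),Y_{b'}(v)\rangle=\sum_{a,a',l}b_{a,l}b'_{a',l}\lambda_{aa',l}P_l(u\cdot v)+E(u,v),$$
*where $E$, $\partial_uE$, $\partial_vE$ and $\partial_u\partial_vE$ are bounded by $C\delta$ in unit tangent directions.*
2. *$Y_b$ is bounded by $C$ and is $C$-Lipschitz.*
3. *The second derivative of $y_a$ along great circles is bounded by $C$. Also $\|\partial_ey_a(v)-\partial_ey_a(u)\|\le C\|v-u\|$ for unit $e\perp u,v$.*

*Proof.* Let $F(u,v)$ be $\langle y_{a,l}(u),y_{a',l'}(v)\rangle$ minus its mean. It is an average of $m$ centered products of Gaussians. So for fixed $u,v$, with probability at least $1-2e^{-t}$,
$$|F(u,v)|\le C\sqrt{\lambda_{aa,l}\lambda_{a'a',l'}}\,\big(\sqrt{t/m}+t/m\big).$$

Along a great circle, a harmonic of degree $l$ is a trigonometric polynomial of degree at most $l$. Its derivative is therefore at most $l$ times its supremum. Thus $\sup|F|$ is at most twice its maximum over nets of mesh $1/(4+4l)$ and $1/(4+4l')$. These nets give at most $(C(1+l)(1+l'))^k$ pairs.

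Take $t=Cm\delta^2\log(2+l+l')$. Since $m\delta^2\ge k$, a union bound gives, with the stated probability and for all indices,
$$\sup|F|\le C\delta\,(1+l)^{-5}(1+l')^{-5}\log(2+l+l').$$
In particular, $\sup\|y_{a,l}\|\le C(1+l)^{-5}\log(2+l)$.

Each derivative costs a factor $l$ or $l'$, and all the resulting series converge. For the last claim, apply the same derivative bound to $\partial_ey_{a,l}$ along a great circle through $u$ and $v$ orthogonal to $e$. ∎

**Lemma 3.** *Let $\nu$ have density proportional to $e^{k\Psi}$ on a unit sphere $S^n$.*

1. *If $n\in\{k-2,k-1\}$ and $\Psi$ is $\ell$-Lipschitz, then the $\nu$-mean of any $1$-Lipschitz vector-valued function is within $6\ell$ of its uniform mean.*
2. *Let $n=k-1$ and $d=\|v-u\|$. If $-A_2d^2-1\le\Psi(v)\le-A_1d^2+1$ with $0<A_1\le A_2$, then for $1\le j\le4$ and an absolute $C$,*
$$\mathbb E_\nu d^j\le\big(C(1+\log(A_2/A_1))/A_1\big)^{j/2}.$$

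*Proof.* Let $w$ be the geodesic $1$-Wasserstein distance from $\nu$ to the uniform law, and let $H$ be the corresponding KL divergence. The logarithmic Sobolev inequality on $S^n$ (Mueller and Weissler, 1982) implies $w^2\le2H/n$. Jensen's inequality gives $H\le k(\mathbb E_\nu\Psi-\mathbb E_{\rm unif}\Psi)\le k\ell w$. So $w\le2k\ell/n\le6\ell$.

The second claim is trivial if $A_1<1$. Otherwise, use that a cap of radius $s$ has measure at most $(Cs)^{k-1}$, and at least $(s/C)^{k-1}$ when $s\le1$. The cap of radius $A_2^{-1/2}$ bounds the normalizing constant below by $C^{-k}A_2^{-(k-1)/2}$. Summing over shells of width $A_1^{-1/2}$ gives $\int e^{-kA_1d^2/2}\le C^kA_1^{-(k-1)/2}$. Hence
$$\mathbb E_\nu e^{kA_1d^2/2}\le(CA_2/A_1)^k.$$
Apply Markov's inequality and integrate the tail. ∎

From now on we work on the event of Lemma 2.

**States.** Put $r=\sqrt{m/k}/\sigma$ and $z=x/(\sigma\sqrt k)$, and let $a$ be the parent currently in use. The posterior law of the noise $V\in\mathbb S$ has density proportional to $e^{-k\|z-ry_a(v)\|^2/2}p_a(v)$. Step (1) becomes
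$$z'=z+h\,\mathbb Ey_a(V),\qquad h=r'-r.$$
We represent the state by a center $u$, an array $b$ and a remainder $\xi$:
$$z=ry_a(u)+Y_b(u)+\xi.\tag{3}$$
To this representation we attach $Q=u\cdot V$, $\tau=\delta+\|\xi\|$, and
$$\beta_l=r\lambda_{aa,l}+\sum_{a'}b_{a',l}\lambda_{a'a,l},\qquad\Gamma=\beta_1-\sum_{l\ge2}l^2(\beta_l)_-,\qquad\Gamma^+=\sum_{l\ge1}l^2|\beta_l|.$$

**Lemma 4.** *Given $c,B>0$, there are constants $C_1=C_1(c)$, $C_2=C_2(c,B,L)$ and $\tau_0=\tau_0(c,B,L)\in(0,1]$ with the following property. Call a state* good *if*
$$\Gamma\ge c\max(r,\Gamma^+),\qquad|b|\le B,\qquad\tau\le\tau_0.$$
*For a good state:*

1. *$\mathbb E(1-Q)\le C_1(1+r)^{-2}$. If $r\ge1$, also $\mathbb E(1-Q)\le C_*(1+\log(\Gamma^+/\Gamma))/(r\Gamma)$, where $C_*$ is absolute.*
2. *$\|\mathbb Ey_a(V)-y_a(u)\|\le C_2\big((1+r)^{-2}+\tau\big)$.*
3. *The next state has a representation (3) with $b'_{a,l}=b_{a,l}-h\,\mathbb E(1-P_l(Q))$, with the other parent's coefficients unchanged, and with*
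$$\|u'-u\|+\|\xi'-\xi\|\le C_2\,\tau\,|h|\,(1+r)^{-2}.$$

*Proof.* Write $q=u\cdot v$ and $d^2=\|v-u\|^2=2(1-q)$. Up to a constant, the posterior log-density divided by $k$ is
$$\Psi(v)=r\langle Y_b(u)+\xi,\,y_a(v)-y_a(u)\rangle-\frac{r^2}2\|y_a(v)-y_a(u)\|^2+\frac1k\log\frac{p_a(v)}{p_a(u)}.$$
By Lemma 2,
$$\Psi(v)=-r\sum_l\beta_l(1-P_l(q))+W(v),\qquad W(u)=0,\qquad\|\nabla W\|\le C_2\tau(1+r+r^2d).\tag{4}$$
For the quadratic term, the gradient error is $r^2$ times $\partial_2E(v,v)-\partial_2E(u,v)$. The bound on the mixed derivative of $E$ supplies the factor $d$.

*Localization.* By (P1), the sum in (4) lies between $\Gamma d^2/2$ and $\Gamma^+d^2/2$. If $r\ge1$ and $\tau_0$ is small, then $|W|\le1+cr^2d^2/4$. So Lemma 3 applies with $A_1=r\Gamma/4$ and $A_2=r\Gamma^+$. For $r<1$ we use $d\le2$. This proves the first claim and gives
$$\mathbb Ed^j\le C_1(1+r)^{-j},\qquad1\le j\le4.\tag{5}$$

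*The posterior mean.* Given $Q=q$, write $V=qu+\sqrt{1-q^2}\,\Theta$, with $\Theta$ on the unit sphere of $u^\perp$. Since $\sqrt{1-q^2}\le d$, the function $W$ is $\ell$-Lipschitz in $\Theta$, where $\ell=C_2\tau d(1+r+r^2d)$.

Let $J$ be the differential of $y_a$ at $u$. By Lemma 2, $y_a(V)-\sqrt{1-q^2}\,J\Theta$ is $Cd^2$-Lipschitz in $\Theta$. Apply the first part of Lemma 3 to this function and to $\Theta$. Then use (P2) and average over $Q$. We obtain
$$\mathbb Ey_a(V)=\sum_l\mathbb EP_l(Q)\,y_{a,l}(u)+Js+n,$$
where $s=\mathbb E[\sqrt{1-Q^2}\,\Theta]$ is tangent at $u$. By (5),
$$\|s\|\le6\,\mathbb E[d\ell]\le\frac{C_2\tau}{1+r},\qquad\|n\|\le C\,\mathbb E[d^2\ell]\le\frac{C_2\tau}{(1+r)^2}.$$
Together with (P1), this proves the second claim.

*Moving the center.* We now have
$$z'=r'y_a(u)+Y_{b'}(u)+\xi+hJs+hn.$$
Let $u'$ be the image of $hs/(1+r')$ under the exponential map at $u$. The ratio $(1+r')/(1+r)$ lies in $[1/L,L]$, so $\|u'-u\|\le C_2\tau|h|(1+r)^{-2}$. By Taylor's formula, (3) holds at $u'$ with
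$$\xi'-\xi=hn+\frac{hJs}{1+r'}+Y_{b'}(u)-Y_{b'}(u')+O\Big(\frac{h^2\|s\|^2}{1+r'}\Big).$$
Since $|h|\le L(1+r)$ and $|b'|\le B+C_1L$, every term is at most $C_2\tau|h|(1+r)^{-2}$. ∎

**Proof of Theorem 2.** Both $\hat x^{\rm CF}$ and $x^{\rm CF}$ lie in the convex hull of $f_1(\mathbb S)$, and $y_1$ is bounded. We may therefore assume that $\delta$ is below a small constant.

Over one pass,
$$\sum\frac{|h|}{(1+r)^2}\le L\sum\Big|\frac1{1+r}-\frac1{1+r'}\Big|\le L.$$
So as long as the states are good, $|b|$ grows by at most $C_1L$, $\tau$ grows by at most a factor $e^{C_2L}$, and the center moves by at most $C_2L\max\tau$.

Once $c$ is fixed, we take $B$ to be a bound on the initial $|b|$ plus $C_1L$. This is not circular, because $C_1$ does not depend on $B$. For small $\delta$, the second and third conditions of goodness then hold by induction, with $\tau\le C\delta$. It remains to check the first condition in each pass.

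*Step 1: encoding.* At $t=1$ we have $r_1\ge1$, $b=0$ and $\xi=0$, and the center is the true unit. All steps have $h<0$, so (P1) gives $0\le b_{0,l}\le l^2b_{0,1}$. Hence
$$\Gamma=\lambda_{00,1}(r+b_{0,1}),\qquad\Gamma^+\le C(r+b_{0,1}),$$
and all encoder states are good.

We claim that $r_T+b_{0,1}$ is bounded below at the end of the pass. This is clear if $r_T\ge1/2$. Otherwise, the steps ending below $r=1$ have total length at least $1/2$, and each starts at some $r\le L$. For these steps $|\Psi|\le C$ by (4). A cap of radius $s$ about the center then has posterior mass at most $e^{Ck}(Cs)^{k-1}$, which is at most $1/2$ for a small constant $s$. So $\mathbb E(1-Q)\ge s^2/4$ on these steps, and $b_{0,1}\ge s^2/8$.

*Step 2: changing the parents.* At $r=r_T\le1$, replace $b_{0,l}$ by $b_{0,l}+r$ and set $b_{1,l}=-r$. This represents the same $z$ with $a=1$, and increases $|b|$ by at most $1$. In terms of the old coefficients, $\beta_l=(r+b_{0,l})\lambda_{01,l}$. Thus all $\beta_l\ge0$, $\Gamma^+\le C$, and $\beta_1\ge2g$ for some $g=g(L)>0$.

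Write $\lambda_l=\lambda_{11,l}$. During decoding $h>0$ and
$$\beta_l'=\beta_l+h\lambda_l\,\mathbb EP_l(Q),\tag{6}$$
so $\Gamma^+\le C(1+r)$. It suffices to prove $\Gamma\ge c'(1+r)$ for a constant $c'>0$.

*Step 3: late decoding steps.* By (6) and (P1),
$$\Gamma'-\Gamma\ge h\Big(\lambda_1-\mathbb E(1-Q)\sum_ll^4\lambda_l\Big).$$
By the bound with $C_*$ in Lemma 4, there is $R=R(L)\ge1$ such that the right side is at least $h\lambda_1/2$ for any good state with $r\ge R$ and $\Gamma\ge g$. The choice of $R$ does not involve $c$ or $B$.

Steps starting below $R$ end below $LR$. If they keep $\Gamma\ge g$, then $\Gamma\ge c'(1+r)$ throughout, with
$$c'=\min\{g/(1+LR),\ 1/(2L)\}.$$
This fixes $c$ and $B$ for the decoding pass.

*Step 4: early decoding steps.* Let $r<R$, and suppose that all states so far are good. Write $\beta_l=\bar\beta_l-\nu_l$. Here $\bar\beta_l\ge0$ collects the initial value and the positive increments in (6), and $\nu_l\ge0$ collects the negative increments. Put $N=\sum_{l\ge1}l^2\nu_l$. Then $\Gamma\ge2g-N$, so we must keep $N\le g$.

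Let $\psi=\sum_{l\ge1}\bar\beta_lP_l$. By (4), up to a constant,
$$\Psi(v)=r\psi(q)+O(rN+\delta)\quad\text{uniformly in }v.\tag{7}$$
We bound $(\mathbb EP_l(Q))_-$ in two ways.

First, under the density proportional to $e^{kr\psi(q)}$, each $P_l$ has nonnegative mean. This follows by expanding the exponential and using (P3). By (7), the posterior is within total variation distance $Ck(N+\delta)$ of this law. Hence
$$(\mathbb EP_l(Q))_-\le Ck(N+\delta).\tag{8}$$

Second, put $\omega=\sqrt\delta+k^{-1/2}$. For $q>0$, (P4) and the parity of $P_l$ give $\psi(q)-\psi(-q)\ge4gq-C/\sqrt k$. By (7), the posterior density at $-v$ is therefore at most $e^{-2gkrq}$ times the density at $v$ whenever
$$q\ge q_0:=C(N+k^{-1/2}+\delta/r).$$
It follows that $\mathbb EQ_-\le q_0+1/(2gkr)$, which is at most $C(N+\omega)$ if $r\ge\omega$. If $r<\omega$, then $\Psi$ is $C\omega$-Lipschitz by (4), and Lemma 3 gives $\mathbb E|Q|\le C\omega$. In either case, (P4) yields
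$$(\mathbb EP_l(Q))_-\le Cl(N+\omega).\tag{9}$$

Combining (8) and (9),
$$N'\le N+Ch\min\{k(N+\delta),\ N+\omega\}.$$
Initially $N=0$, and these steps have total length at most $LR$. The discrete Grönwall inequality gives
$$N'\le\min\{e^{C_3k}\delta,\ C_3\omega\}.$$
Choose $k_0$ with $C_3k_0^{-1/2}\le g/2$. Take $\delta$ so small that $C_3\sqrt\delta\le g/2$ and $e^{C_3k_0}\delta\le g$. Then $N'\le g$ for every $k$, which closes the induction.

*Step 5: the output.* All states are good, so the final center is within $C\delta$ of the true unit. The last step outputs $\sqrt m\,\mathbb Ey_1(V)$ at $r_1\ge\sqrt{m/k}$. By Lemmas 2 and 4,
$$m^{-1/2}\|\hat x^{\rm CF}-x^{\rm CF}\|\le C(\delta+k/m)\le C\delta.$$
The event of Lemma 2 does not depend on the unit, so this holds for all units at once.

For uniform noise, integrate the tail bound over $\delta\in[\sqrt{k/m},1]$. The remaining event has probability at most $e^{-m}$, and on it the normalized error is at most $2\sup\|y_1\|$. This is a norm of a Gaussian vector with bounded median, so its fourth moment is bounded. By Cauchy–Schwarz, the remaining event contributes at most $Ce^{-m/2}$ to the mean squared error. ∎

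## B Missing Details from Section 5

**Proof of Theorem 3.** Here $f_a(u)=A_au$, where $A_0,A_1$ are standard Gaussian matrices with entrywise correlation $\rho$. Let $O$ be an independent Haar orthogonal matrix, and put $B=A_1O^\top$. The estimator's inputs are functions of $(A_0,B,U)$, and its target is $BOU$.

Given $(A_0,B)$, the density of $O$ with respect to Haar measure is proportional to $\exp(\theta\operatorname{tr}(A_0^\top BO))$, where $\theta=\rho/(1-\rho^2)$. For $m\ge Ck$, with probability at least $1/2$ the singular values of $A_0$ and $B$ all lie in $[\sqrt m/4,2\sqrt m]$. Condition on such a pair, and put $\bar O=\mathbb EO$.

Fix $u$. For a unit vector $e\perp u$, let $\Omega_e=eu^\top-ue^\top$. Let $S_e$ be the derivative of the log-density along $O\exp(s\Omega_e)$ at $s=0$; it is linear in $e$. Integration by parts for Haar measure gives $\mathbb ES_e=0$ and
$$\mathbb ES_e^2=-\theta\,\mathbb E\operatorname{tr}(A_0^\top BO\Omega_e^2)\le8\theta m,\qquad\bar Oe=-\mathbb E[(Ou-\bar Ou)S_e].$$

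Let $e_2,\dots,e_k$ be an orthonormal basis of $u^\perp$. The vector $(S_{e_j})$ has covariance at most $8\theta mI$. By Cauchy–Schwarz, every scalar variable $G$ satisfies $\sum_j\operatorname{Cov}(G,S_{e_j})^2\le8\theta m\operatorname{Var}G$. Summing over the coordinates of $Ou$,
$$\|\bar O\|_F^2-\|\bar Ou\|^2\le8\theta m\,(1-\|\bar Ou\|^2).$$

Let $\bar v=1-\|\bar O\|_F^2/k$, which is the total variance of $Ou$ averaged over $u$. Averaging the last inequality gives $(k-1)(1-\bar v)\le8\theta m\bar v$, so $\bar v\ge(k-1)/(8\theta m+k)$. The conditional mean squared error of any estimator of $BOU$ is at least $m\bar v/16$. ∎

**Proof of Theorem 4.** For every mechanism, $Z$ has law $\zeta$. So $Z$ is independent of $(f_0,f_1)$.

Choose a Hilbert-valued map $\varphi$ on $\mathbb S$ with $\langle\varphi(u),\varphi(v)\rangle=\sum_{l\ge1}\lambda_{11,l}P_l(u\cdot v)$. It has squared norm $\Lambda$ and uniform mean zero. If $f_a$ is injective and $h(Z,\mu_a)=f_a(V_a)$ for some $V_a$, put $G_a=\varphi(V_a)$. Otherwise put $G_a=0$.

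Condition on $Z$ and on the degree-zero components. Then $G_a$ is a function of the remaining components of $f_a$ alone. Replacing $f_a$ by $f_a\circ O$, for orthogonal $O$, preserves its distribution, its injectivity and $\mu_a$. It replaces $V_a$ by $O^{-1}V_a$. Averaging over $O$ shows that $G_a$ has conditional mean zero.

Gebelein's inequality states that centered square-integrable functions of two jointly Gaussian families have correlation at most the supremum of the families' canonical correlations (Janson, 1997, Chapter 10). Here that supremum is $\rho_*$. Applying the inequality coordinatewise and using Cauchy–Schwarz gives
$$\mathbb E\langle G_0,G_1\rangle\le\rho_*\Lambda.$$

Let $\delta=(k/m)^{1/4}$. We may assume that $\delta$ is small, since otherwise the claim is trivial. On the event of Lemma 2,
$$\|y_a(u)-y_a(v)\|^2\ge(1/L-C\delta)\|u-v\|^2,$$
so both maps are injective. Since $h(\cdot,\mu_a)$ sends $\zeta$ to $\mu_a$, both $V_a$ exist almost surely on this event. Exact reconstruction gives $V_0=U$. Therefore
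$$\frac1m\|h(Z,\mu_1)-x^{\rm CF}\|^2=\|y_1(V_1)-y_1(V_0)\|^2\ge2\Lambda-2\langle G_0,G_1\rangle-C\delta.$$
Taking expectations gives the lower bound $2(1-\rho_*)\Lambda-C\delta-4\Lambda e^{-m\delta^2}$. Finally, $e^{-m\delta^2}\le e^{-\sqrt m}\le\delta$. ∎
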